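# Can Stream Summaries Identify the Best Test-Time Action? Lower Bounds for Adapters That Track Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Reordering a test stream can change whether test-time adaptation (TTA) beats the frozen source model. Jhawar and Wang (2026) showed that order-blind evidence misses such reversals, and found on two benchmarks that window statistics can recover the decision. We prove a worst-case limit on this repair. It applies to every deterministic adapter that tracks slow rotations of a four-dimensional binary problem. Tent, run by SGD on one normalization layer with a linear head, is such an adapter.

We construct one labeled dataset of $T$ batches on which the source error is about $1/2$, while the adapted error can be near $0$ or near $1$ depending only on order. The selector knows the dataset and may request sums of arbitrary features of $r$ windows of length $W$. For fixed $r$ and fixed tracking speed, $o(T/W)$ bits of such evidence leave regret near $1/4$, which is what a selector achieves with no evidence. For Tent, this rate holds with weight decay; without it the rate is $T/(W+\sqrt T)$. Both rates are tight on our datasets, and logarithmically short summaries become possible there only at $r=\Theta(\log N)$, where $N$ is the number of movable stream segments. After adaptation, four predicted labels suffice.

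## 1 Introduction

A TTA method such as Tent (Wang et al., 2021) updates a model on unlabeled deployment data, and the update can help or harm. One response is to select an action beforehand from statistics of the stream (Danilowski et al., 2026). Another is to run the candidates and inspect the results (Cygert et al., 2026).

Jhawar and Wang (2026) asked when the first response is possible. Their Proposition 1 says that evidence which ignores order cannot identify the best action if reordering changes that action. Their experiments suggest a cheap remedy. On DomainNet-126, eleven statistics of successive windows reduce regret from 1.933 to 0.034 percentage points. They do not claim that this remedy is universal, which leaves a question:

> *If only the order of the data is unknown, is there always a short stream summary that supports a good decision?*

For summaries formed by adding up features of a bounded number of windows, we show that the answer is no. The cause is a property that continual adapters are designed to have: they follow gradual drift. When the data drift around a closed loop, the clusters can return to their old positions in a permuted arrangement, and the adapter carries its labels with them. Successive loops compose, and they need not commute. The final accuracy then depends on a product in a non-abelian group, which is hard to recover from sums.

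Our contributions are:

- **A complete reversal from one swap.** For any adapter that tracks slow rotations of our problem, exchanging two stream segments changes its error from near $0$ to near $1$. The multiset of length-$W$ windows is unchanged. We verify the tracking property for Tent with explicit constants.
- **A lower bound for order-aware evidence.** With $\Theta(N)$ movable segments, a selector that pools features of $r$ windows needs $\Omega(N/8^r)$ bits. It may know every label, use positions, compare distant windows, and choose its features adaptively.
- **An upper bound of the same form.** On the same dataset, $O(N/1.07^r+\log N)$ bits suffice. The cost is therefore $\Theta(N)$ at every fixed order $r$, and order $\Theta(\log N)$ is necessary and sufficient for a logarithmic budget.
- **Hardness under a random shuffle.** For fixed $r$ and $o(N)$ bits, regret of about $1/16$ remains when the segments are ordered uniformly at random.

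The communication-complexity tools are classical and are credited in Section 4. What is new is that tracking alone forces the selection problem to contain a hard group product. This gives a provable gap between summarizing a stream before adaptation and inspecting the model afterward.

## 2 Problem Setup

**Data and source model.** Inputs are unit vectors in $\mathbb R^4$. For a rotation $U\in SO(4)$, define the unordered batch

$$B(U)=\{\pm Ue_1,\ \pm Ue_2,\ \pm Ue_3,\ \pm Ue_4\}.$$

We write $1$ for the identity matrix and call $B(1)$ the *rest batch*. The true label and the source classifier are

$$y(x)=\operatorname{sign}\langle v,x\rangle,\quad v=(1,1,1,1),\qquad f_0(x)=\operatorname{sign}\langle w_0,x\rangle,\quad w_0=(1,1,-1,-1),$$

with $\operatorname{sign}0=1$. Labels are noiseless and never change.

**Actions.** KEEP deploys $f_0$. ADAPT runs a deterministic adapter, which returns a classifier $f_t$ after reading the first $t$ of $T$ unlabeled batches. We assume one thing about it.

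**Definition 1 (Tracking).** An adapter is *$\alpha$-tracking* if the following holds for all rotations $U_0=1,U_1,\dots,U_T$ with $\|U_t-U_{t-1}\|_{\rm op}\le\alpha$. On the stream $B(U_1),\dots,B(U_T)$,

$$f_t(U_tx)=f_0(x)\qquad\text{for all }x\in B(1)\text{ and }t\le T.$$

In words, if the source problem rotated slowly together with its labels, the adapter would keep solving it.

**Worlds and regret.** Fix a dataset of $T$ batches. The target distribution is uniform on its $8T$ labeled inputs, counted with multiplicity. A *world* is a distribution over orderings of the dataset, possibly a single ordering. The risk of an action is the expected target error of its final classifier. As in Jhawar and Wang, the regret of a selector is its expected risk minus the risk of the best action. The selector knows the dataset, the labels and the adapter.

**What the selector may compute.** Let $V_t$ be the window of $W$ consecutive batches starting at time $t$.

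**Definition 2 (Pooled evidence).** A *pooled statistic of order $r$* with modulus $q\ge2$ is

$$S=\sum_{t_1,\dots,t_r}\phi_{t_1,\dots,t_r}(V_{t_1},\dots,V_{t_r})\pmod q,$$

where the $\phi_{t_1,\dots,t_r}$ are arbitrary integer-valued functions. An *$(r,W,b)$-channel* requests a sequence of such statistics. Each request may depend on earlier answers and on an independent random seed. On every run, the product of the moduli is at most $2^b$. The evidence $Z$ consists of the seed and the answers, and the selector is any function of $Z$.

**Why this class.** A large enough modulus returns the sum exactly. Thus $D$ features with values in $[-1,1]$, rounded to $p$ binary places before pooling, cost at most $D(p+r\log_2T+2)$ bits.

Order one covers global moments, variation across windows, and fixed projections of the ordered logits. It covers changes between adjacent windows after doubling $W$, and maxima and quantiles by binary search. These are the kinds of statistics described for the channels Z1–Z4 and ORDER11 of Jhawar and Wang. Order two adds autocorrelations at all lags and pairwise trend statistics. Some restriction is necessary, since a selector that sees the raw stream can simulate the adapter.

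## 3 How Much Must the Selector See?

### 3.1 Tent tracks slow drift

Take a batch-normalization layer with scale $w\in\mathbb R^4$ and shift $\beta\in\mathbb R^4$, followed by a frozen linear head with all weights $1/2$. Its stored means are $0$ and its stored variances are $1/4$. We omit the numerical stabilizer in the normalization.

Tent starts from $(w,\beta)=(w_0,0)$. On each batch it takes one SGD step of size $4\eta$ on the mean prediction entropy plus the weight-decay term $\frac\lambda8(\|w\|^2+\|\beta\|^2)$.

**Proposition 1 (Tent is tracking).** Let $0<\eta\le1$ and $0\le\lambda\le1/10$. Tent is $\alpha$-tracking for

$$\alpha=\frac{\eta}{16\rho},\qquad \rho=\min\Big\{\sqrt{4+9\eta T},\ \frac1{2\lambda}\Big\},$$

where $1/0=\infty$.

**Simple meaning.** Each entropy step restores the margin that a small rotation removes. With weight decay, Tent follows drift of a fixed speed indefinitely. Without it the weights grow, and the guaranteed speed is of order $T^{-1/2}$. The proof is in Appendix A.1.

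### 3.2 A tracking adapter multiplies the loops it passes through

From now on fix $0<\alpha\le1/2$, $0<\varepsilon\le1/12$ and $W\ge1$, and put $M=\lceil\pi/\alpha\rceil$.

Let $g$ be a signed permutation matrix of determinant one. Choose a skew-symmetric $A_g$ with $g=\exp A_g$ and $\|A_g\|_{\rm op}\le\pi$. The *clip* of $g$ consists of the $M$ *moving* batches

$$B(\exp(sA_g/M)),\qquad s=1,\dots,M,$$

followed by $W$ rest batches. Since $B(g)=B(1)$, a clip is a closed loop of slow drift.

A word $g_m\cdots g_1$ defines a *clip stream*. It has $W$ rest batches, then the clips of $g_1,\dots,g_m$ in that order, then rest batches until time $T$. We always require the clips to end by time $\varepsilon T$. A classifier with error $e$ on the rest batch therefore has

$$(1-\varepsilon)e\ \le\ \text{target error}\ \le\ (1-\varepsilon)e+\varepsilon. \tag{1}$$

**Proposition 2 (Transport).** Run an $\alpha$-tracking adapter on a clip stream whose word has matrix product $h$. From the end of the last clip onward,

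$$f_t(x)=\operatorname{sign}\langle hw_0,x\rangle\qquad\text{for all }x\in B(1).$$

We use the following loops. Identify $\mathbb R^4$ with the quaternions through the basis $(1,i,j,k)$. Let $\mathbf i,\mathbf j,\mathbf k$ be the matrices of left multiplication by $i,j,k$. Let $\mathbf c$ fix the first coordinate and send $i\to j\to k\to i$. All four are signed permutations of determinant one. The matrices $\mathbf i,\mathbf j,\mathbf k$ anticommute and square to $-1$, and

$$\mathbf{ij}=\mathbf k,\qquad \mathbf c\mathbf k\mathbf c^{-1}=\mathbf i,\qquad \mathbf c\mathbf i\mathbf c^{-1}=\mathbf j,\qquad \mathbf c\mathbf j\mathbf c^{-1}=\mathbf k,\qquad \mathbf kw_0=v.$$

Let $Q_8=\{\pm1,\pm\mathbf i,\pm\mathbf j,\pm\mathbf k\}$. Its elements other than $\pm1$ are skew-symmetric, so they send $v$ to a sign vector orthogonal to $v$. Since $hw_0=h\mathbf k^{-1}v$, the adapter's final error on the rest batch, for $h\in Q_8$, is

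$$\operatorname{err}(h)=\begin{cases}0&h=\mathbf k,\\ 1&h=-\mathbf k,\\ 1/2&\text{otherwise.}\end{cases} \tag{2}$$

KEEP has error $1/2$ on the rest batch.

**Corollary 1 (One swap).** Suppose $W+2(M+W)\le\varepsilon T$. The clip streams $\mathbf{ij}$ and $\mathbf{ji}$ contain the same labeled inputs and the same multiset of length-$W$ windows. Every $\alpha$-tracking adapter has risk at most $\varepsilon$ on the first and at least $1-\varepsilon$ on the second. KEEP has the same risk on both, within $\varepsilon/2$ of $1/2$.

**Simple meaning.** Because $\mathbf{ij}=-\mathbf{ji}$, exchanging two segments reverses every final prediction on the rest batch. The full window histogram misses the exchange, even at infinite precision. Both proofs are in Appendix A.2.

### 3.3 Short pooled summaries do not reveal the better action

A selector that uses positions can detect a single swap. We therefore use many clips.

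Let $N$ be the largest integer with $W+(4N+1)(M+W)\le\varepsilon T$, and assume $N\ge1$. Then

$$N=\Theta\Big(\frac{\varepsilon T}{W+1/\alpha}\Big). \tag{3}$$

Let $\mathcal O_N$ be the set of clip streams whose word has $N+1$ copies of $\mathbf k$ and $N$ copies each of $\mathbf k^{-1},\mathbf c,\mathbf c^{-1}$. These are all orderings of one dataset. Their products lie in $Q_8$, because $\mathbf c$ normalizes $Q_8$ and its exponents sum to zero.

**Theorem 1 (Lower bound for pooled evidence).** Let $r\ge1$ and $N\ge2^{r+3}$. There are two worlds $\theta_+,\theta_-$ supported on $\mathcal O_N$ with the following properties.

1. Every $\alpha$-tracking adapter has risk at most $\varepsilon$ on each ordering in the support of $\theta_+$, and at least $1-\varepsilon$ on each ordering in the support of $\theta_-$. KEEP has risk within $\varepsilon/2$ of $1/2$.
2. For every $(r,W,b)$-channel, the laws of $Z$ in the two worlds have total variation distance at most
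$$\tau=2^b\exp\Big(-\frac{N}{16\cdot8^r}\Big).$$
3. Under an equal prior, every selector using that channel chooses the wrong action with probability at least $(1-\tau)/2$. Its average regret is at least $\frac{1-3\varepsilon}{4}(1-\tau)$.

If the channel is deterministic and $\tau<1$, then two individual orderings have identical evidence and different unique best actions.

**Simple meaning.** Adaptation is almost perfect in one world and almost always wrong in the other, yet the evidence is nearly the same. The last sentence of the theorem gives exact non-identifiability in the sense of Jhawar and Wang, for channels that do see order. The proof is in Appendix A.3.

The constant $1/4$ cannot be increased for any dataset with these two actions. The risk $R_0$ of KEEP does not depend on order. A selector that ignores the stream and adapts with probability $R_0$ has regret at most $R_0(1-R_0)\le1/4$.

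**Remark 1 (Other sources and losses).** The source need not be at chance. Take $w_0=(1,1,1,-1)$ and replace the leftmost $\mathbf k$ in the proof by the rotation $e_3\mapsto e_4$, $e_4\mapsto-e_3$, which sends this $w_0$ to $v$. KEEP then has risk near $1/4$, while the risk bounds for ADAPT and the bound $\tau$ are unchanged. Our results also hold for average online error, since Proposition 2 applies throughout the final $(1-\varepsilon)T$ batches.

### 3.4 The positive side: higher order shortens the summary exponentially

**Theorem 2 (Upper bound).** There is an absolute constant $C$ with the following property. For every $r\ge1$, some deterministic, nonadaptive, label-free $(r,W,b)$-channel with

$$b\le C\big(N\cdot1.07^{-r}+\log(2N)\big)$$

determines the product $h$ on all of $\mathcal O_N$. For every $\alpha$-tracking adapter, it supports regret at most $\varepsilon$ on every ordering in $\mathcal O_N$.

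Let $b^*(r)$ be the least budget with which some $(r,W,b)$-channel and selector achieve regret at most $1/8$ on every ordering in $\mathcal O_N$.

**Corollary 2 (The cost of evidence).** For every $\alpha$-tracking adapter and every $r\ge1$,

$$\frac{N}{16\cdot8^{r}}-2\ \le\ b^*(r)\ \le\ C\big(N\cdot1.07^{-r}+\log(2N)\big).$$

As $N\to\infty$, the least $r$ with $b^*(r)\le2C\log(2N)$ is $\Theta(\log N)$. For Tent, with $\alpha$ from Proposition 1 and with $r,\eta,\lambda,\varepsilon$ fixed,

$$b^*(r)=\begin{cases}\Theta(T/W)&\lambda>0,\\ \Theta\big(T/(W+\sqrt T)\big)&\lambda=0.\end{cases}$$

**Simple meaning.** At any fixed order, the best summary is only a constant factor shorter than a list of all the clips. After adaptation, the four labels $f_T(e_1),\dots,f_T(e_4)$ reveal $\operatorname{err}(h)$ and give regret at most $\varepsilon$. The proofs are in Appendix A.4.

**Remark 2 (The scale $T/W$).** Suppose an adapter has $P$ bits of state. On any dataset, an adaptive order-one channel recovers its final state with $P\lceil T/W\rceil$ bits. It asks each successive window for the state that the adapter would reach from the previous answer. So for bounded-state adapters, no dataset gives a lower bound of larger order than $T/W$.

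### 3.5 A random shuffle is already hard

**Proposition 3 (Uniform orderings).** Fix $r$ and $\varepsilon$, let $N\to\infty$, and let $b=o(N)$. Treat each ordering as a world and put the uniform prior on $\mathcal O_N$. For every $\alpha$-tracking adapter, every selector using an $(r,W,b)$-channel has average regret at least

$$\frac{1-17\varepsilon}{16}-o(1).$$

**Simple meaning.** About one shuffle in eight makes adaptation nearly perfect, and about one in eight makes it nearly always wrong. The selector cannot tell these apart. The proof is in Appendix A.5.

## 4 Related Work and Positioning

**Limits on TTA selection.** The closest work is Jhawar and Wang (2026), whose framework we use. Their ordering obstruction needs a channel that is invariant under the reordering, and it assumes that a reversal exists. We construct the reversal for every tracking adapter and bound channels that have no such invariance.

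Ariq et al. (2026) and the preprint *When Should Models Adapt?* (2026) obtain non-identifiability by varying the unobserved labels. Zhou et al. (2026) bound the time needed to recover from a shift. Thakur and Singhal (2027) bound the number of noisy probes needed to choose a controller. Those limits come from an unknown target. In our construction the labeled target is known.

**Drift and order in learning.** Kumar, Ma and Liang (2020) proved that self-training can follow gradual shifts, and Proposition 1 is a margin argument in that spirit. Press et al. (2023) used a normalization layer followed by logistic regression to study the collapse of entropy minimization.

Shumailov et al. (2021) showed that reordering data can damage supervised SGD. Lee and Toner (2026) characterize exactly order-invariant gradient learners. Chatziafratis, Roughgarden and Wang (2019) encode computations in supervised online gradient descent. Merrill, Petty and Sabharwal (2024) use group products to test state tracking in sequence models. These works do not bound the stream evidence needed to choose a TTA action.

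**Communication complexity.** Lemma 2 below is the generalized inner product bound of Babai, Nisan and Szegedy (1992). Applying it to sums of local functions follows Håstad and Goldmann (1991). Computing a conjunction with commutators goes back to Barrington (1989). Raymond, Tesson and Thérien (1998) proved linear multiparty lower bounds for products in non-nilpotent groups; Viola (2019) surveys related results. Our gadget is a version of that reduction with fixed letter counts, which keeps the dataset unchanged. Theorem 2 uses the modulus-amplifying polynomials of Beigel and Tarui (1994). We claim no new general result in communication complexity.

## 5 Discussion and Limitations

An adapter that tracks drift remembers the path that the data took. Our results show that bounded-order pooled statistics cannot always compress what it remembers. Memory is not the obstacle: on $\mathcal O_N$, a recurrent summary that multiplies the clips as they arrive needs only the 24 elements of the group generated by $\mathbf k$ and $\mathbf c$. A selector that must handle such streams should carry state, or run the adapter.

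The construction is synthetic. It uses repeated, symmetric batches and long streams, and the constants are too large to say anything about a benchmark with 2,000 images. It is consistent with the success of ORDER11, and shows that this success depends on the deployment family.

We verify tracking only for Tent with plain SGD in one small model. Methods that reset, or that are pulled strongly toward the source, need not track. Two quantitative questions remain open. We have not found the best exponential rate in Corollary 2, where the bases are $1.07$ and $8$. We also do not know whether another dataset forces $\Omega(T/W)$ bits for Tent without weight decay when $W\ll\sqrt T$.

## A Appendix

### A.1 Proof of Proposition 1

**Idea.** In the frame of the current batch, the update acts on each coordinate separately. We show that all four margins stay at least one. The argument works for any $w_0\in\{\pm1\}^4$.

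**Step 1: write the update.** Every batch $B(U)$ has mean zero. Each coordinate has variance $1/4$, because the rows of $U$ are unit vectors. Both batch and stored normalization therefore map $x$ to $2x$, and the logit is $\langle w,x\rangle+\frac12\sum_l\beta_l$.

Let $\sigma$ be the logistic function and let $H(a)$ be the entropy of a prediction with logit $a$. Then

$$\psi(a):=-H'(a)=a\,\sigma'(a)=\frac{a}{4\cosh^2(a/2)}.$$

This function is odd and each batch is symmetric. So the gradient in $\beta$ vanishes at $\beta=0$, and $\beta$ stays zero. The scale evolves by

$$w_t=(1-\eta\lambda)w_{t-1}+\eta\sum_{l=1}^4\psi(\langle w_{t-1},U_te_l\rangle)\,U_te_l.$$

Put $F(a)=(1-\eta\lambda)a+\eta\psi(a)$. Orthonormality gives

$$\langle w_t,U_te_l\rangle=F(\langle w_{t-1},U_te_l\rangle). \tag{4}$$

**Step 2: bound the scalar map.** From $4\cosh^2(a/2)\ge4+a^2$ we get $|\psi|\le1/4$ and $0\le a\psi(a)\le1$. The identity $\psi'(a)=\sigma'(a)(1-a\tanh(a/2))$ gives $-|\psi|\le\psi'\le1/4$. Hence $F$ is odd and $0<F'\le5/4$. Since $\psi(1)>0.19$,

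$$F(1-\eta/16)\ \ge\ 1+\eta\big(\psi(1)-\lambda-5/64\big)\ \ge\ 1. \tag{5}$$

**Step 3: bound the norm.** We have $F(a)^2\le a^2+2\eta+\eta^2/16$. Summing over the four coordinates in (4) gives $\|w_t\|^2\le\|w_{t-1}\|^2+9\eta$, so $\|w_t\|^2\le4+9\eta T$.

Also $\|w_t\|\le(1-\eta\lambda)\|w_{t-1}\|+\eta/2$. If $\lambda>0$, then $\|w_0\|=2\le1/(2\lambda)$, and induction gives $\|w_t\|\le1/(2\lambda)$. Thus $\|w_t\|\le\rho$ for all $t\le T$.

**Step 4: preserve the margins.** We claim that $w_{0,l}\langle w_t,U_te_l\rangle\ge1$ for all $l$ and $t$. This holds at $t=0$. If it holds at $t-1$, then

$$w_{0,l}\langle w_{t-1},U_te_l\rangle\ge1-\alpha\rho=1-\eta/16.$$

Since $F$ is odd and increasing, (4) and (5) give the claim at $t$. Hence $f_t(\pm U_te_l)=\pm w_{0,l}=f_0(\pm e_l)$. ∎

### A.2 Proofs of Proposition 2 and Corollary 1

**Idea.** Without labels, a sequence of closed loops is the same stream as one long slow rotation.

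**Proposition 2.** At moving step $s$ of the $l$-th clip, set

$$U_t=\exp(sA_{g_l}/M)\,g_{l-1}\cdots g_1.$$

At all other times set $U_t=U_{t-1}$. Consecutive rotations differ by at most $\pi/M\le\alpha$.

Right multiplication by a signed permutation does not change $B(U)$. So the clip stream is exactly $B(U_1),\dots,B(U_T)$. After the last clip $U_t=h$, and Definition 1 gives $f_t(hx)=f_0(x)$ on $B(1)$. The matrix $h$ is orthogonal and permutes $B(1)$. Therefore $f_t(x)=\operatorname{sign}\langle w_0,h^{-1}x\rangle=\operatorname{sign}\langle hw_0,x\rangle$ on $B(1)$. ∎

**Corollary 1.** The moving part of each clip has at least $W$ rest batches on both sides. Hence

$$\text{each window meets the moving part of at most one clip.} \tag{6}$$

The windows that meet a moving part are determined by that clip's letter, and all other windows consist of rest batches. So the multiset of windows does not depend on the order of the clips. The risk bounds follow from (1), (2) and $\mathbf{ij}=\mathbf k=-\mathbf{ji}$. ∎

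### A.3 Proof of Theorem 1

**Idea.** We arrange the clips so that the sign of their product is a parity of conjunctions of $r+1$ bits. Each term of a pooled statistic sees at most $r$ bits. This makes every possible transcript almost uncorrelated with the sign.

**Step 1: compute a conjunction by reordering.**

**Lemma 1.** For each $m\ge1$ there are distinct words $\Gamma_m(x)$, $x\in\{0,1\}^m$, over $\{\mathbf k^{\pm1},\mathbf c^{\pm1}\}$ such that:

- the product of $\Gamma_m(x)$ is the scalar matrix $(-1)^{x_1\cdots x_m}$;
- each word has $2^m$ copies of each of $\mathbf k^{\pm1}$ and $2^{m+2}-4$ copies of each of $\mathbf c^{\pm1}$;
- the letter at each position depends on at most one bit of $x$.

*Proof.* The inverse of a word is obtained by reversing it and inverting each letter. Put $s_l=2x_l-1$ and define, without cancelling letters,

$$u_0=\mathbf k,\qquad u_l=(\mathbf c^{-1}u_{l-1}^{-1}\mathbf c)(\mathbf c^{s_l}u_{l-1}\mathbf c^{-s_l}),\qquad \Gamma_m=u_mu_m.$$

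By induction, for $l\ge1$ the word $u_l$ has $2^{l-1}$ copies of each of $\mathbf k^{\pm1}$ and $2^{l+1}-2$ copies of each of $\mathbf c^{\pm1}$. Each position depends on at most one bit, and each bit can be read from some position.

If $x_l=0$, or if $u_{l-1}$ has product $1$, then $u_l$ has product $1$. If $x_l=1$ and $u_{l-1}$ has product $\pm\mathbf k$, the two brackets have products $\pm\mathbf j$ and $\pm\mathbf i$, so $u_l$ has product $\pm\mathbf k$. Thus $u_m$ has product $\pm\mathbf k$ when all bits are one, and product $1$ otherwise. Squaring finishes the proof. ∎

**Step 2: bound correlations.** For a uniform array $x\in\{0,1\}^{(r+1)\times n}$ with rows $x^1,\dots,x^{r+1}$, let

$$\chi(x)=(-1)^{\sum_{j=1}^n x^1_j\cdots x^{r+1}_j}.$$

**Lemma 2 (Babai, Nisan and Szegedy).** Let $\xi_1,\dots,\xi_{r+1}$ be complex functions of $x$ with $|\xi_l|\le1$, where $\xi_l$ does not depend on row $l$. Then

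$$\big|\mathbb E[\chi\,\xi_1\cdots\xi_{r+1}]\big|\le e^{-n/4^r}.$$

*Proof.* For any function $\Psi$, Cauchy–Schwarz gives

$$|\mathbb E[\Psi\xi_1]|^2\le\mathbb E\,|\mathbb E_{x^1}\Psi|^2=\mathbb E\big[\Psi(x^1,\cdot)\,\overline{\Psi(\tilde x^1,\cdot)}\big],$$

where $\tilde x^1$ is an independent copy of $x^1$. This removes $\xi_1$ and duplicates row 1. Take $\Psi=\chi\,\xi_2\cdots\xi_{r+1}$ and repeat for rows $2,\dots,r$. At step $l$, no copy of $\xi_l$ depends on row $l$, so all of them are removed. We obtain

$$\big|\mathbb E[\chi\,\xi_1\cdots\xi_{r+1}]\big|^{2^r}\le\Big|\mathbb E\Big[\Xi\cdot(-1)^{\sum_jx^{r+1}_j\prod_{l\le r}(x^l_j+\tilde x^l_j)}\Big]\Big|.$$

Here $\Xi$ is a product of copies of $\xi_{r+1}$ and their conjugates, so $|\Xi|\le1$ and $\Xi$ does not depend on $x^{r+1}$. The average over $x^{r+1}$ vanishes unless all $n$ products $\prod_{l\le r}(x^l_j+\tilde x^l_j)$ are even. That event has probability $(1-2^{-r})^n\le e^{-n/2^r}$. Take $2^r$-th roots. ∎

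**Step 3: pass to pooled evidence.**

**Lemma 3.** Suppose that the word of a clip stream is a function of the uniform array $x$, has fixed length, and has each letter depending on at most one bit. For every $(r,W,b)$-channel and every function $G$ with $|G|\le1$,

$$|\mathbb E[\chi(x)G(Z)]|\le2^be^{-n/4^r}.$$

*Proof.* Condition on the seed. The channel is then a decision tree. Give each reachable leaf the reciprocal of the product of the moduli on its path. These weights sum to at most one and each is at least $2^{-b}$. So there are at most $2^b$ reachable leaves.

Fix a leaf $z$, reached by statistics $S_1,\dots,S_d$ with moduli $q_1,\dots,q_d$ and answers $z_1,\dots,z_d$. Then

$$\mathbf 1\{Z=z\}=\mathbb E_a\exp\Big(2\pi\sqrt{-1}\sum_{l=1}^d\frac{a_l(S_l-z_l)}{q_l}\Big),$$

where the $a_l$ are independent and uniform modulo $q_l$.

For fixed $a$, the exponential is a constant of modulus one times a product of unit-modulus functions of $r$ windows each. By (6), each factor depends on at most $r$ letters, hence on at most $r$ bits. It therefore misses one of the $r+1$ rows. Grouping the factors by a missed row gives the form $\xi_1\cdots\xi_{r+1}$.

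Lemma 2 now yields $|\mathbb E[\chi\,\mathbf 1\{Z=z\}]|\le e^{-n/4^r}$. Sum over the leaves and average over the seed. ∎

**Step 4: build the worlds.** Let $n=\lfloor N/2^{r+3}\rfloor$. Then $n\ge1$ and $n\ge N/2^{r+4}$. Write $x_1,\dots,x_n$ for the columns of $x$, and take one more independent uniform bit $x_0$. Consider the word

$$\mathbf k\ \Gamma_1(x_0)\ \Gamma_{r+1}(x_1)\cdots\Gamma_{r+1}(x_n).$$

The $\Gamma$ words use each letter as often as its inverse, and at most $4+n(2^{r+3}-4)\le N$ times. Append fixed pairs $\mathbf k\mathbf k^{-1}$ and $\mathbf c\mathbf c^{-1}$ to obtain a word in $\mathcal O_N$.

Its product is $\zeta\mathbf k$, where $\zeta=(-1)^{x_0}\chi(x)$ is a uniform sign. Let $\theta_\pm$ be the law of this ordering given $\zeta=\pm1$. Part 1 follows from (1) and (2).

The total variation distance between the evidence laws is

$$\sup_{|G|\le1}\tfrac12\big|\mathbb E_{\theta_+}G(Z)-\mathbb E_{\theta_-}G(Z)\big|=\sup_{|G|\le1}\big|\mathbb E[\zeta G(Z)]\big|.$$

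Condition on $x_0$ and apply Lemma 3. The distance is at most $2^be^{-n/4^r}\le\tau$, which is part 2.

Part 2 implies $\mathbb P_{\theta_+}(\text{KEEP})+\mathbb P_{\theta_-}(\text{ADAPT})\ge1-\tau$. By part 1, each wrong action costs at least $(1-3\varepsilon)/2$. This gives part 3.

Finally, if $\tau<1$, the two evidence laws have overlapping supports. For a deterministic channel, a common value of $Z$ comes from one ordering in each world. ∎

### A.4 Proofs of Theorem 2 and Corollary 2

**Idea.** The product of a block of letters is determined by six integers. Modulo $3^m$, each is a polynomial whose monomials involve fewer than $8m$ letters. This handles blocks of length about $3^{m/2}$ with $O(m)$ bits.

**Step 1: read a letter from one window.** Suppose the clips of $g$ and $g'$ have the same first batch, $B(U)=B(U')$. Then $U^{-1}U'$ is a signed permutation with $\|U^{-1}U'-1\|_{\rm op}\le2\alpha\le1$. Any signed permutation other than $1$ is at distance at least $\sqrt2$ from $1$. So $U=U'$ and $g=U^M=g'$.

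Clips begin at fixed times. Hence any sum of integer-valued functions of at most $r$ letters is a pooled statistic of order $r$. In particular, all letters can be read with $2(4N+1)$ bits, which proves the budget bound for $r<8$.

**Step 2: reduce a product to counts.** Index a block from left to right as $g_1\cdots g_s$. Write $g_t=\mathbf k^{a_t}\mathbf c^{d_t}$, where $(a_t,d_t)$ is $(\pm1,0)$ or $(0,\pm1)$. Put $p_t=\sum_{u<t}d_u$ and let $\bar p_t\in\{0,1,2\}$ be its residue modulo 3. Then

$$g_1\cdots g_s=\Big(\prod_{t=1}^s\mathbf c^{p_t}\mathbf k^{a_t}\mathbf c^{-p_t}\Big)\mathbf c^{p_{s+1}}.$$

When $a_t\ne0$, the $t$-th factor is $a_t\mathbf k$, $a_t\mathbf i$ or $a_t\mathbf j$ according as $\bar p_t$ is $0$, $1$ or $2$. Define

$$n_-=\#\{t:a_t=-1\},\qquad n_l=\#\{t:a_t\ne0,\ \bar p_t=l\}\quad(l=0,1,2),$$

$$J=\#\{(t,u):t<u,\ a_ta_u\ne0,\ \bar p_t>\bar p_u\}.$$

Sorting the anticommuting factors gives

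$$g_1\cdots g_s=(-1)^{n_-+J}\,\mathbf k^{n_0}\mathbf i^{n_1}\mathbf j^{n_2}\,\mathbf c^{p_{s+1}}.$$

The five counts lie in $[0,s^2]$, and $\mathbf c^3=1$. So if $s^2<3^m$, the residues of $n_-,n_0,n_1,n_2,J,p_{s+1}$ modulo $3^m$ determine the block product.

**Step 3: express the counts as polynomials.** Let

$$P(z)=(1-z)^m\sum_{j=0}^{m-1}\binom{m+j-1}{j}z^j.$$

The sum is the power series of $(1-z)^{-m}$ truncated below degree $m$. Thus, in $\mathbb Z[z]$, $z^m$ divides $P(z)-1$ and $(1-z)^m$ divides $P(z)$. A square is $0$ or $1$ modulo 3, so

$$E_l(p):=P\big((p-l)^2\big)\equiv\mathbf 1\{p\equiv l\bmod 3\}\pmod{3^m}.$$

The polynomial $E_l$ has degree $4m-2$. Modulo $3^m$,

$$n_l\equiv\sum_ta_t^2E_l(p_t),\qquad J\equiv\sum_{t<u}\ \sum_{l>l'}a_t^2a_u^2\,E_l(p_t)E_{l'}(p_u).$$

After expansion in the $a$'s and $d$'s, each monomial involves at most $8m-2$ letters. The quantities $n_-$ and $p_{s+1}$ are sums of functions of one letter. So all six residues are pooled statistics of order $r$ whenever $r\ge8m$.

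**Step 4: count bits.** Let $r\ge8$. Let $m_0$ be the least integer with $3^{m_0}>(4N+1)^2$, and put $m=\min\{\lfloor r/8\rfloor,m_0\}$. Let $s$ be the largest integer with $s^2<3^m$, so that $s\ge3^{m/2}/2$. Cut the word into $\lceil(4N+1)/s\rceil$ blocks of length at most $s$. Their products determine $h$, at a cost of

$$6m\log_23\cdot\lceil(4N+1)/s\rceil\ \text{ bits}.$$

If $m=m_0$, there is one block and the cost is $O(\log(2N))$. Otherwise it is $O(Nr3^{-r/16}+\log(2N))$. Since $3^{1/16}>1.07$, the budget bound follows.

The selector adapts exactly when $h=\mathbf k$. By (2), it minimizes the error on the rest batch. By (1), its regret is at most $\varepsilon$. This proves Theorem 2. ∎

**Corollary 2.** The upper bound follows from Theorem 2, since $\varepsilon<1/8$. The lower bound is trivial if $N<2^{r+3}$.

Otherwise, suppose the regret is at most $1/8$ on every ordering. The best action is constant on the support of each of $\theta_\pm$, so the regret is at most $1/8$ in both worlds. Theorem 1 gives $\frac18\ge\frac{1-3\varepsilon}{4}(1-\tau)$. Since $\frac{1-3\varepsilon}{4}\ge\frac3{16}$, this forces $\tau\ge1/3$, and hence $b\ge N/(16\cdot8^r)-2$.

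The claim about the least order follows from the two bounds. The rates for Tent follow from (3) and Proposition 1. ∎

### A.5 Proof of Proposition 3

**Idea.** A random word contains linearly many copies of the gadget from Lemma 1, and those copies hide the sign of the product.

**Step 1: fixed patterns are frequent.** Fix a length $L$ and a nonempty set of words of that length. Cut the first $\lfloor N/2\rfloor$ letters into complete blocks of length $L$, and call a block *active* if it belongs to the set.

Reveal these letters one at a time. Given the past, each of the four letters has probability at least $(N/2)/(4N+1)\ge1/10$. So the number of active blocks stochastically dominates $\operatorname{Bin}(\lfloor N/(2L)\rfloor,10^{-L})$. It is $\Omega(N)$ with probability $1-o(1)$.

Suppose all words in the set have the same letter counts. Condition on the positions of the active blocks and on all letters outside them. Every way of filling the active blocks from the set gives one word of $\mathcal O_N$. The active blocks are therefore independent and uniform on the set.

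**Step 2: the selector gains nothing.** Apply Step 1 to the words $\Gamma_{r+1}(\cdot)$, and let $n$ be the number of active blocks. These blocks have scalar products. So under the conditioning, $h=\chi(x)h_0$ for a fixed $h_0\in Q_8$ and a uniform array $x$.

By (2), $\operatorname{err}(h)=\frac12-\frac\kappa2\chi(x)$, where $\kappa=\mathbf 1\{h_0=\mathbf k\}-\mathbf 1\{h_0=-\mathbf k\}$. By Lemma 3, the selector's conditional expected error on the rest batch is

$$\frac12-\frac\kappa2\,\mathbb E\big[\chi(x)\mathbf 1\{\text{ADAPT}\}\big]\ \ge\ \frac12-2^{b-1}e^{-n/4^r}.$$

With probability $1-o(1)$ we have $n=\Omega(N)$, while $b=o(N)$. So its unconditional expected error on the rest batch is at least $\frac12-o(1)$. The same lemma with $G\equiv1$ gives

$$\mathbb P(h=\mathbf k)-\mathbb P(h=-\mathbf k)=\mathbb E[\kappa\chi]=o(1). \tag{7}$$

**Step 3: the oracle gains a constant.** Now apply Step 1 to the 180 arrangements of $(\mathbf k,\mathbf k^{-1},\mathbf c,\mathbf c,\mathbf c^{-1},\mathbf c^{-1})$. Their products lie in $Q_8$ and cover all four classes of $Q_8/\{\pm1\}$:

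$$\mathbf k\mathbf k^{-1}\mathbf c\mathbf c^{-1}\mathbf c\mathbf c^{-1}=1,\qquad \mathbf k^{-1}\mathbf c^{-1}\mathbf k\mathbf c\mathbf c\mathbf c^{-1}=\mathbf i,$$

$$\mathbf k^{-1}\mathbf c\mathbf k\mathbf c^{-1}\mathbf c\mathbf c^{-1}=-\mathbf j,\qquad \mathbf c\mathbf k^{-1}\mathbf c\mathbf k\mathbf c^{-1}\mathbf c^{-1}=-\mathbf k.$$

Move the active block products to the left past the fixed letters. This conjugates each by a fixed matrix, which permutes the four classes. The class of $h$ is then a fixed class times a product of independent classes, each of which takes every value with probability at least $1/180$.

Each factor is a mixture that puts weight $1/45$ on the uniform law. With $n'$ active blocks, the class of $h$ is therefore within total variation distance $(44/45)^{n'}$ of uniform. Hence $\mathbb P(h=\pm\mathbf k)\to1/4$, and (7) gives $\mathbb P(h=\mathbf k)\to1/8$.

Adapting exactly when $h=\mathbf k$ thus gives expected error $7/16+o(1)$ on the rest batch. By (1), the average regret is at least

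$$\frac{1-\varepsilon}{2}-\Big(\frac{7(1-\varepsilon)}{16}+\varepsilon\Big)-o(1)=\frac{1-17\varepsilon}{16}-o(1).\qquad∎$$
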